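# The third-order risk of bootstrap prediction

Claude

*Autonomous unpublished manuscript*

Bagging the maximum likelihood plug-in density gives the nonparametric bootstrap predictive distribution. Fushiki, Komaki and Aihara showed that, at order $N^{-2}$, it lowers the Kullback–Leibler risk by the same amount as the parametric bootstrap, and they left the next order open. We obtain the $N^{-3}$ term for both bootstraps in closed form, with remainder $O(N^{-4})$. The model is assumed to be smooth, correctly specified and of fixed dimension, and to satisfy moment conditions. The likelihood is maximized over a compact convex set with the true value in its interior. In every full exponential family with non-zero mixture curvature the parametric bootstrap is strictly better, but in a normal helix model the nonparametric bootstrap is strictly better at every interior parameter value. We also construct a mixture of $2m$ plug-in densities, where $m$ is the dimension, that is third-order optimal among regular mixtures with a given second-order bias. It strictly improves on the nonparametric bootstrap wherever the $N^{-2}$ gain is positive.

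*Keywords:* asymptotic theory; bagging; bootstrap predictive distribution; higher-order efficiency; information geometry; Kullback–Leibler divergence

## 1. Introduction

Let $x^N=\{x_1,\dots,x_N\}$ and a future observation $y$ be independent draws from a density $p(x;\omega)$ in a model $\{p(x;\theta):\theta\in U\}$, where $U\subset\mathbb R^m$ is open. A predictive density $q$ built from $x^N$ has Kullback–Leibler risk
$$R(q)=\mathrm E\log\frac{p(y;\omega)}{q(y)} .$$
The simplest choice is the estimative distribution $\hat p(y)=p(y;\hat\omega)$, where $\hat\omega$ is the maximum likelihood estimator (MLE).

Harris (1989) averaged the estimative distribution over parametric bootstrap samples, and Fushiki *et al.* (2004) evaluated the resulting density $p^\dagger$ in general models. Bagging (Breiman 1996) uses nonparametric resampling instead and gives a density $p^*$. The main theorem of Fushiki *et al.* (2005) states that
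$$R(\hat p)-R(p^*)=\frac{\|h\|^2}{8N^2}+o(N^{-2}),\tag{1}$$
where $h$ is the mixture mean curvature defined below. This is the optimal gain from a shift orthogonal to the model (Komaki 1996), and $p^\dagger$ attains it too. In the simulations of Fushiki *et al.* (2005), $p^\dagger$ was slightly better than $p^*$. They left open both the higher-order risk and the number of resamples required.

Fushiki (2005) went on to misspecified models, and Fushiki (2010) to Bayesian bootstrap weights. Risk expansions are also available for Bayesian predictive densities (Hartigan 1998; Aslan 2006), for the estimative distribution (Sheena 2015) and for extended plug-in densities (Okudo and Komaki 2021). As far as we know, none of these goes beyond order $N^{-2}$, at which the two bootstraps cannot be told apart.

In this paper, under conditions (A1) and (A2) of Section 2, we find the $N^{-3}$ term of (1) for a class of mixtures that contains the parametric, nonparametric and Bayesian bootstraps. The part of the risk that depends on the method is a squared norm plus the divergence of a bias field. The formula confirms, for large $N$, the ordering seen in all three experiments of Fushiki *et al.* (2005). It also shows that this ordering is false in general, and it identifies the best member of the class for each bias field.

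We use the notation of information geometry (Amari 1985) and the summation convention. Put $\ell=\log p$, $\ell_a=\partial_a\ell$, $\ell_{ab}=\partial_a\partial_b\ell$, and so on. Let $\langle\phi,\psi\rangle=\mathrm E_\omega(\phi\psi)$, with norm $\|\cdot\|$. The metric, the skewness tensor and the two connections are
$$g_{ab}=\langle\ell_a,\ell_b\rangle,\quad T_{abc}=\langle\ell_a\ell_b,\ell_c\rangle,\quad \overset{\rm e}{\Gamma}_{ab,c}=\langle\ell_{ab},\ell_c\rangle,\quad \overset{\rm m}{\Gamma}_{ab,c}=\overset{\rm e}{\Gamma}_{ab,c}+T_{abc}.$$
Indices are raised and lowered with $g$. The divergence is taken in the e-connection:
$$\operatorname{div}v=\partial_av^a+\overset{\rm e}{\Gamma}{}^{b}_{ab}v^a .$$
Let $\phi^\perp$ be the part of $\phi$ orthogonal to the constants and to all the $\ell_a$. The exponential and mixture embedding curvatures are
$$A_{ab}=\ell_{ab}^\perp=\ell_{ab}+g_{ab}-\overset{\rm e}{\Gamma}{}^c_{ab}\ell_c,\qquad H_{ab}=\Big(\frac{\partial_a\partial_bp}{p}\Big)^\perp=\ell_{ab}+\ell_a\ell_b-\overset{\rm m}{\Gamma}{}^c_{ab}\ell_c .$$
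Put $h=g^{ab}H_{ab}$ and $Q_{abcd}=\langle H_{ab},H_{cd}\rangle$. At third order we also need
$$L_{abc}=\big(\ell_{abc}-\overset{\rm m}{\Gamma}{}^d_{bc}\ell_{ad}-\overset{\rm e}{\Gamma}{}^d_{ab}\ell_{cd}-\overset{\rm e}{\Gamma}{}^d_{ac}\ell_{bd}\big)^\perp,\qquad C_{abc}=(A_{ab}\ell_c)^\perp,$$
$$\rho_a=\tfrac12g^{bc}L_{abc},\qquad \zeta_a=g^{bc}C_{abc}.$$
The two bracketed expressions have mean zero before projection, the first by Bartlett's third identity.

Section 2 gives the assumptions and the predictive distributions, and Section 3 expands them. Section 4 contains the main theorem, Theorem 7, and its consequences. Examples follow in Section 5 and a discussion in Section 6.

## 2. Bootstrap predictive distributions

Without some restriction on the estimator, the risks in (1) can be infinite. This happens in the Poisson model, where all observations vanish with positive probability. We therefore fix a compact convex set $K\subset U$ whose interior $K^\circ$ contains $\omega$. Every MLE is a measurable maximizer over $K$. The coefficients of our expansions do not depend on $K$. We assume the following throughout.

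**(A1)** For each $x$, $p(x;\theta)$ is positive and infinitely differentiable in $\theta$. On $K$ the model is identifiable and $g$ is positive definite.

**(A2)** The functions $M_n(x)=1+\max_{1\le|\alpha|\le n}\sup_{\theta\in K}|\partial^\alpha\ell(x;\theta)|$ satisfy $\sup_{\theta\in K}\mathrm E_\theta M_n^r<\infty$ for all $n$ and $r$.

Condition (A2) permits differentiation under the integral sign. Indeed, let $\phi$ be dominated by a power of some $M_n$. Fubini's theorem writes $\mathrm E_{\omega'}\phi-\mathrm E_\omega\phi$ as the integral of $\mathrm E_\theta\{\phi\,\ell_a(\cdot;\theta)\}\,\mathrm d\theta^a$ along a segment, so $\mathrm E_\omega\phi$ is Lipschitz. The integrand is of the same kind, hence continuous, and the argument can be repeated. It applies equally to bounded functions of $x^N$.

Write $P_\theta$ for the distribution with density $p(\cdot;\theta)$, $P_N$ for the empirical distribution, and $P\phi=\int\phi\,\mathrm dP$.

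**Definition.** *An ensemble is a density $q(y)=\int p(y;\theta)\,\mu(\mathrm d\theta)$, where $\mu$ is a data-dependent probability measure on $K$. The ensembles $p^\dagger$, $p^*$ and $p^{\rm B}$ take $\mu$ to be the conditional distribution of the MLE computed, respectively, from $N$ draws from $P_{\hat\omega}$, from $N$ draws from $P_N$, and from the data with Dirichlet$(1,\dots,1)$ weights.*

All order symbols are uniform for $\omega$ in compact subsets of $K^\circ$. We write $X=O_L(N^{-s})$ if every moment of $N^s|X|$ is bounded. An event is *negligible* if its probability is $O(N^{-n})$ for every $n$.

## 3. An asymptotic expansion of bootstrap predictive distributions

### 3.1. Moments of the maximum likelihood estimator under resampling

Let $P$ be a distribution, not necessarily in the model. Let $\tilde P$ be one of the following:

(a) the empirical distribution of $N$ draws from $P$;

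(b) when $P$ is the empirical distribution of $N$ points, the distribution that gives those points Dirichlet$(1,\dots,1)$ weights.

Let $\tilde\omega$ maximize $\tilde P\ell(\cdot;\theta)$. For a finite vector $\phi$ of monomials in the derivatives of $\ell$, put $Z=(\tilde\omega,\tilde P\phi(\cdot;\tilde\omega))$ and $Z_0=(\omega_0,P\phi(\cdot;\omega_0))$. Here $\omega_0\in K$ and a constant $\kappa$ are to satisfy
$$\operatorname{dist}(\omega_0,\partial K)\ge\frac1\kappa,\qquad P\{\ell(\cdot;\omega_0)-\ell(\cdot;\theta)\}\ge\frac{|\theta-\omega_0|^2}{\kappa}\quad(\theta\in K),\qquad PM_{n'}^{n'}\le\kappa .\tag{2}$$
Put $J_{ab}=-P\ell_{ab}$ and $I_{ab}=P(\ell_a\ell_b)$ at $\omega_0$, and let $(J^{ab})$ be the inverse matrix of $(J_{ab})$. The first lemma is a uniform version of the classical delta method; compare Bhattacharya and Ghosh (1978).

**Lemma 1.** *For each $n$ and $\phi$ there is an $n'$ such that (2) implies $\mathrm E|Z-Z_0|^{2n}=O(N^{-n})$ and*
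$$\mathrm EF(Z)=\sum_{j<n}c_jN^{-j}+O(N^{-n})$$
*for every bounded measurable $F$ that is smooth on a ball about $Z_0$. The remainders depend on $P$ only through $\kappa$, and on $F$ only through the radius and bounds on $F$ and its derivatives.*

*The coefficient $c_j$ is a linear combination of the derivatives of $F$ at $Z_0$ of order at most $2j$. In each of the cases (a) and (b), the weights are fixed polynomials in the $J^{ab}$ and the $P$-moments of the derivatives of $\ell$ at $\omega_0$. If all derivatives of order less than $2j$ vanish, then $c_j$ is the mean of the Taylor term of degree $2j$ under the usual normal approximation to $\sqrt N(Z-Z_0)$.*

**Proof.** For $P$-centred functions $\psi_1,\dots,\psi_r$,
$$\mathrm E\prod_{i=1}^r\tilde P\psi_i=\sum_\pi a_{N,\pi}\prod_{S\in\pi}P\Big(\prod_{i\in S}\psi_i\Big),\tag{3}$$
where $\pi$ runs over the partitions of $\{1,\dots,r\}$ without singletons. In cases (a) and (b), $a_{N,\pi}$ equals
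$$\frac{N(N-1)\cdots(N-|\pi|+1)}{N^r}\qquad\text{and}\qquad\frac{N^{|\pi|}\prod_{S\in\pi}(|S|-1)!}{N(N+1)\cdots(N+r-1)},$$
respectively. For (b), write the weights as independent exponential variables divided by their sum, which is independent of the weights. Thus (3) has an expansion in powers of $1/N$ that starts at $N^{-\lceil r/2\rceil}$. For even $r$, its first term is the normal moment.

Apply (3) with a large even $r$, together with Sobolev's inequality $\sup_K|u|^r\le c\int_K(|u|^r+|\nabla u|^r)$. It follows that $\sup_K|(\tilde P-P)\nabla\ell|$ has $L^r$ norm $O(N^{-1/2})$. By (2) and the definition of $\tilde\omega$,
$$|\tilde\omega-\omega_0|\le\kappa\sup_K|(\tilde P-P)\nabla\ell| .$$
This gives the moment bound for $\tilde\omega$, and the mean value theorem gives it for $Z$. In particular, $\tilde\omega$ solves the likelihood equation outside an event of probability $O(N^{-r/2})$. Condition (2) also gives $P\nabla\ell(\cdot;\omega_0)=0$ and bounds the eigenvalues of $J$ below by $2/\kappa$.

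Let $X$ collect the centred averages $(\tilde P-P)\partial^\alpha\ell$, $\alpha\neq0$, and $(\tilde P-P)\partial^\alpha\phi$ at $\omega_0$, up to a sufficiently high order. Taylor expansion of the likelihood equation expresses $\tilde\omega-\omega_0$ as the sum of $J^{-1}\tilde P\nabla\ell(\cdot;\omega_0)$, a polynomial in $(\tilde\omega-\omega_0,X)$ whose terms have degree at least two, and a remainder. If $n'$ is large enough, the remainder is $O(N^{-n})$ in any prescribed $L^r$ norm. Repeated substitution writes $Z-Z_0$, to the same accuracy, as a polynomial in $X$ without constant term. Insert this into the Taylor expansion of $F$ and apply (3). □

The terms of degree one and two in $X$ give, in both cases,
$$N\,\mathrm E(\tilde\omega-\omega_0)^a=k^a+O(N^{-1}),\qquad N\,\mathrm E(\tilde\omega-\omega_0)^a(\tilde\omega-\omega_0)^b=s^{ab}+O(N^{-1}),$$
where, as in Section 3.1 of Fushiki *et al.* (2005),
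$$s^{ab}=J^{ac}I_{cd}J^{db},\qquad k^a=J^{ab}\big\{J^{cd}P(\ell_{bc}\ell_d)+\tfrac12s^{cd}P\ell_{bcd}\big\}.\tag{4}$$
For $P=P_\omega$, Bartlett's identities reduce these to $g^{ab}$ and $-\frac12g^{bc}\overset{\rm m}{\Gamma}{}^a_{bc}$.

By (A1), (A2) and compactness, (2) holds for $(P,\omega_0)=(P_\omega,\omega)$, locally uniformly in $\omega$. It therefore holds for $(P_{\hat\omega},\hat\omega)$ outside a negligible event. The same is true of $(P_N,\hat\omega)$. To see this, fix $\varepsilon>0$. Outside a negligible event, $|\hat\omega-\omega|<\varepsilon$, the average $P_NM_{n'}^{n'}$ is bounded, and $P_N\{\ell(\cdot;\theta)-\ell(\cdot;\omega)\}$ is within $\varepsilon$ of its mean in $C^2(K)$. For small $\varepsilon$ this function is uniformly concave on a fixed ball about $\omega$, and is less than a negative constant outside that ball.

### 3.2. Smooth statistics

Consider polynomials $\phi(x;\theta)$ in the derivatives of $\ell$ whose coefficients are smooth on $K^\circ$, and put $\bar\phi=P_N\phi(\cdot;\hat\omega)$. A hat denotes evaluation at $\hat\omega$. Connection coefficients that occur inside a statistic are also evaluated there. From now on
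$$\delta=\hat\omega-\omega,\qquad J_{ab}=-\bar\ell_{ab},\qquad I_{ab}=\overline{\ell_a\ell_b}.$$

A *smooth statistic* is one of the form $S=\Psi(\hat\omega,\bar\phi)$. Here $\phi=(\phi^i)$ is a finite vector with $P_\theta\phi(\cdot;\theta)=0$, and $\Psi$ is smooth near $K^\circ\times\{0\}$ and does not depend on $N$. In calculations we cut $\Psi$ off smoothly away from the relevant compact set of points $(\omega,0)$. This makes $S$ bounded and changes it only on a negligible event. Identities between smooth statistics are understood to hold outside such events.

Since $\bar\ell_a=0$, we may and do take $\phi=\phi^\perp$. The *model value* of $S$ is $S^0(\theta)=\Psi(\theta,0)$, and $S$ is *null* if $S^0\equiv0$. A null statistic times a smooth statistic is null. For null $S$ define
$$\dot S=\Psi_i\phi^i,\qquad \beta(S)=-\tfrac12\langle h,\dot S\rangle+\tfrac12\Psi_{ij}\langle\phi^i,\phi^j\rangle,\tag{5}$$
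where $\Psi_i$ and $\Psi_{ij}$ are derivatives in the second argument at $(\omega,0)$. In particular, $\beta(SS')=\langle\dot S,\dot S'\rangle$ for null $S$ and $S'$, and $\beta\{f(\hat\omega)S\}=f(\omega)\beta(S)$.

**Lemma 2.** *If $S$ is null, then $S=O_L(N^{-1/2})$ and $\mathrm ES=\beta(S)/N+O(N^{-2})$. Moreover, $\mathrm E(S\delta^\alpha)$ is $O(N^{-2})$ for $|\alpha|=1,2$ and $O(N^{-3})$ for $|\alpha|\ge3$.*

**Proof.** Differentiating $P_\theta\phi(\cdot;\theta)=0$ gives $P_\omega\partial_a\phi=-\langle\phi,\ell_a\rangle=0$. Hence the linear terms of $\bar\phi$ and $\delta^a$ are $P_N\phi(\cdot;\omega)$ and $g^{ab}P_N\ell_b(\cdot;\omega)$. These are uncorrelated, and so are independent in the normal approximation. The leading coefficient in Lemma 1 therefore vanishes for $|\alpha|=1$ and $|\alpha|=3$. The other bounds follow from Lemma 1 by counting degrees.

Expanding $\bar\phi$ about $\omega$, and then differentiating $P_\theta\phi(\cdot;\theta)=0$ twice, we find
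$$\lim N\,\mathrm E\bar\phi=g^{ab}P_\omega\big(\ell_b\,\partial_a\phi+\tfrac12\partial_a\partial_b\phi\big)=-\tfrac12\langle h,\phi\rangle .$$
Taylor expansion of $\Psi$ now gives the formula for $\mathrm ES$. □

The definitions in Section 1 and the equation $\bar\ell_a=0$ give
$$\begin{gathered}J_{ab}=\hat g_{ab}-\bar A_{ab},\qquad I_{ab}=J_{ab}+\bar H_{ab},\qquad \bar C_{abc}=\overline{\ell_{ab}\ell_c}-\overset{\rm e}{\Gamma}{}^d_{ab}I_{cd},\\ \bar L_{abc}=\bar\ell_{abc}+\overset{\rm m}{\Gamma}{}^d_{bc}J_{ad}+\overset{\rm e}{\Gamma}{}^d_{ab}J_{cd}+\overset{\rm e}{\Gamma}{}^d_{ac}J_{bd}.\end{gathered}\tag{6}$$
Contracting the last identity, we obtain
$$\tfrac12J^{ab}J^{cd}\bar L_{bcd}=J^{ab}\big(\tfrac12J^{cd}\bar\ell_{bcd}+\overset{\rm e}{\Gamma}{}^c_{bc}\big)+\tfrac12J^{cd}\overset{\rm m}{\Gamma}{}^a_{cd}.\tag{7}$$

### 3.3. The expansion

**Definition.** *An ensemble is regular if it has the following three properties.*

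1. *$\int|\theta-\hat\omega|^{2n}\mathrm d\mu=O_L(N^{-n})$ for every $n$.*
2. *For $1\le|\alpha|\le7$, the moments $m_\alpha=\int(\theta-\hat\omega)^\alpha\mathrm d\mu$ satisfy $m_\alpha=\sum_{j=1}^3c_{\alpha j}N^{-j}+O_L(N^{-4})$, where the $c_{\alpha j}$ are smooth statistics that vanish for $2j<|\alpha|$.*
3. *With $k^a$ and $s^{ab}$ the coefficients of $1/N$ in the first and second moments, the statistics $\tau^a=k^a+\frac12s^{bc}\overset{\rm m}{\Gamma}{}^a_{bc}$ and $\sigma^{ab}=s^{ab}-\hat g^{ab}$ are null.*

Taylor expansion of $q/\hat p-1$ about $\hat\omega$ leads to the function
$$r(y)=\sum_{1\le|\alpha|\le7}\frac{m_\alpha}{\alpha!}\frac{\partial^\alpha p(y;\hat\omega)}{p(y;\hat\omega)}.\tag{8}$$
Let $f_j$ be the same sum with $c_{\alpha j}$ in place of $m_\alpha$, and let $f_j^0$ be its model value. For a regular ensemble, $\int f_j\hat p\,\mathrm dy=0$ and
$$r=\frac{f_1}N+\frac{f_2}{N^2}+\frac{f_3}{N^3}+O_L(N^{-4}),\qquad f_1=\tfrac12\hat h+G,\qquad G=\tau^a\hat\ell_a+\tfrac12\sigma^{ab}\hat H_{ab}.\tag{9}$$

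Two characteristics of $q$ will determine its risk. The *drift* is the smooth vector field
$$v^a(q)=\lim N^2\,\mathrm E\Big\{J^{ab}\!\int\ell_b(y;\hat\omega)q(y)\,\mathrm dy\Big\}=\beta(J^{ab}\hat g_{bc}\tau^c)+g^{ab}\langle\ell_b,f_2^0\rangle .\tag{10}$$
The second expression follows by expanding $P_\theta\ell_b(\cdot;\hat\omega)$ about $\theta=\hat\omega$ and integrating against $\mu$. The drift is a second-order bias of $q$ along the model, measured from $\hat p$. The *defect* is
$$\Lambda(q)=\tfrac12g_{ab}\langle\dot\tau^a-\rho^a,\dot\tau^b-\rho^b\rangle+\tfrac18Q_{abcd}\langle\dot\sigma^{ab}-A^{ab},\dot\sigma^{cd}-A^{cd}\rangle .\tag{11}$$
Each term is the trace of a product of two Gram matrices, so $\Lambda(q)\ge0$.

**Theorem 3.** *Under (A1) and (A2), the ensembles $p^\dagger$, $p^*$ and $p^{\rm B}$ are regular. Their defects are*
$$\Lambda(p^\dagger)=\Lambda^\dagger=\tfrac12\langle\rho_a,\rho^a\rangle+\tfrac18Q_{abcd}\langle A^{ab},A^{cd}\rangle,$$
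$$\Lambda(p^*)=\Lambda(p^{\rm B})=\Lambda^*=\tfrac12\langle\zeta_a,\zeta^a\rangle+\tfrac18Q_{abcd}Q^{abcd}.$$
*The difference of drifts $w=v(p^*)-v(p^\dagger)$ is*
$$w_a=\langle2A_{ab}-\tfrac12g_{ab}h,\ \rho^b+\zeta^b\rangle+\langle A^{bc},C_{abc}\rangle+\tfrac12\langle A^{bc}+H^{bc},L_{abc}\rangle .\tag{12}$$

**Proof.** Apply Lemma 1 conditionally on the data, with $P=P_{\hat\omega}$ or $P=P_N$. On the negligible event where (2) fails, the moments of $\mu$ are bounded. This proves properties 1 and 2. Both $p^\dagger$ and $p^*$ come from case (a), so their coefficients have the same model values. In particular, they have the same $f_2^0$.

For $p^\dagger$ we have $\tau=\sigma=0$. For the other two ensembles, (4), (6) and the relation $s^{cd}J_{df}=J^{cd}I_{df}$ give
$$s^{ab}=J^{ab}+J^{ac}\bar H_{cd}J^{db},\qquad\tau^a=J^{ab}\big(J^{cd}\bar C_{bcd}+\tfrac12s^{cd}\bar L_{bcd}\big).$$
Up to products of two null statistics,
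$$J^{ab}=\hat g^{ab}+\bar A^{ab},\qquad s^{ab}=\hat g^{ab}+\bar A^{ab}+\bar H^{ab},\qquad J^{ac}\hat g_{cd}J^{db}=\hat g^{ab}+2\bar A^{ab}.$$
Hence $\tau$ and $\sigma$ are null, with $\dot\tau=\rho+\zeta$ and $\dot\sigma=A+H$, and (11) gives the defects. By (10), $w^a=\beta(J^{ab}\hat g_{bc}\tau^c)$. Evaluating this by (5) and the last two displays gives (12). □

## 4. Risk evaluation

Three lemmas precede the main theorem. The first justifies expanding the logarithm without any moment assumption on likelihood ratios.

**Lemma 4.** *Let $\mu$ be a random probability measure on $K$ with property 1, and let $y$ be independent of $(x^N,\mu)$. Then, with $r$ as in (8),*
$$R(\hat p)-R(q)=\mathrm E\big(r-\tfrac12r^2+\tfrac13r^3\big)+O(\mathrm Er^4+N^{-4}).$$

**Proof.** Let $\mathcal N=\{\theta\in K:|\theta-\hat\omega|\le N^{-1/4}\}$. Write $q=q_1+q_2$, where $q_1$ is the integral over $\mathcal N$. By Markov's inequality, $\mu(\mathcal N^c)=O_L(N^{-n})$ for every $n$, and the event
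$$\mathcal E=\{|\delta|\le N^{-1/4},\ M_1(y)\le N^{1/4},\ \mu(\mathcal N)\ge1/2\}$$
has negligible complement. Since $|\log(q/\hat p)|\le cM_1(y)$ and $r=O_L(1)$, that complement can be ignored.

On $\mathcal E$, the ratios $p(y;\theta)/p(y;\omega)$ for $\theta\in\mathcal N$ lie between two positive constants. Therefore
$$0\le\log(q/q_1)\le c\,q_2(y)/p(y;\omega),$$
and the right-hand side has expectation $c\,\mathrm E\mu(\mathcal N^c)=O(N^{-4})$.

For the same reason, on $\mathcal E$ and for $\theta\in\mathcal N$, the Taylor polynomial of degree seven approximates $p(y;\theta)/\hat p(y)$ to within $cM_8(y)^8|\theta-\hat\omega|^8$. Thus $q_1/\hat p=1+r+O_L(N^{-4})$ on $\mathcal E$. This ratio is bounded away from zero, so we may use $|\log(1+z)-z+z^2/2-z^3/3|\le cz^4$. □

The next lemma evaluates the terms that were only bounded in Lemmas 2 and 3 of Fushiki *et al.* (2005), which follow Hartigan (1998). Its proof integrates against an arbitrary test function, in the spirit of Bickel and Ghosh (1990).

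**Lemma 5.** *Let $S$, $S_a$ and $S_{ab}$ be null. Up to errors $O(N^{-1})$,*
$$N^2\,\mathrm E(S\delta^b\delta^c)=\beta(J^{bc}S),\tag{13}$$
$$N^2\,\mathrm E\big(-S_a\delta^a+\tfrac12S_{ab}\delta^a\delta^b\big)=-\operatorname{div}u+\langle\rho^a,\dot S_a\rangle+\tfrac12\beta\big\{J^{ab}(S_{ab}-\overset{\rm m}{\Gamma}{}^c_{ab}S_c)\big\},\tag{14}$$
*where $u^a=\beta(J^{ab}S_b)$.*

**Proof.** By Lemmas 1 and 2, $N^2\mathrm E(S\delta^b)$ and $N^2\mathrm E(S\delta^b\delta^c)$ equal smooth functions $e^b(\omega)$ and $e^{bc}(\omega)$ up to $O(N^{-1})$. We identify these functions.

Expansion about $\hat\omega$ gives
$$X_a:=P_N\ell_a(\cdot;\omega)=J_{ab}\delta^b+\tfrac12\bar\ell_{abc}\delta^b\delta^c+\cdots .\tag{15}$$
Here and below, dots stand for terms of degrees three to five in $\delta$, with smooth statistics as coefficients, and a remainder $O_L(N^{-3})$.

Let $\pi$ be smooth with compact support in $K^\circ$. Let $\Phi$ be a bounded statistic, possibly multiplied by $\delta^c$. Integrating $\partial_a\mathrm E_\omega(\pi\Phi)$ over $\omega$ gives
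$$N\int\pi\,\mathrm E_\omega(\Phi X_a)\,\mathrm d\omega=-\int\mathrm E_\omega\{\partial_a(\pi\Phi)\}\,\mathrm d\omega .$$

Take $\Phi=SJ^{ab}\delta^c$ and sum over $a$. By (15) and Lemma 2, the left-hand side is $N^{-1}\int\pi e^{bc}+O(N^{-2})$. Since $\delta=\hat\omega-\omega$, the right-hand side is
$$-\int\partial_a\pi\,\mathrm E(SJ^{ab}\delta^c)+\int\pi\,\mathrm E(SJ^{bc})=N^{-1}\!\int\pi\beta(J^{bc}S)+O(N^{-2}).$$
As $\pi$ is arbitrary, (13) follows.

Next take $\Phi=SJ^{ab}$, and use (13) for the quadratic term of (15). The same comparison gives
$$e^b=\partial_a\beta(J^{ab}S)-\tfrac12\beta(J^{ab}J^{cd}\bar\ell_{acd}S).$$
The left-hand side of (14) therefore has limit
$$-\partial_au^a+\tfrac12\beta(S_aJ^{ab}J^{cd}\bar\ell_{bcd})+\tfrac12\beta(J^{ab}S_{ab}).$$
Substitute (7) in the middle term, and note that $\frac12\beta(S_aJ^{ab}J^{cd}\bar L_{bcd})=\langle\rho^a,\dot S_a\rangle$. This gives (14). □

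For fixed $\omega$, introduce the local coordinates $\eta^a(\theta)=g^{ab}(\omega)P_\theta\ell_b(\cdot;\omega)$. At $\theta=\omega$ they vanish and their Jacobian matrix is the identity. Put $\hat\eta=\eta(\hat\omega)$ and
$$V_{ab}=\langle A_{ac},A_b^c\rangle-\tfrac12\langle h,A_{ab}\rangle,\qquad W_{ab}=\langle A_{ac},A_b^c\rangle-\langle h,A_{ab}\rangle .$$

**Lemma 6.** *The drift $v^\dagger=v(p^\dagger)$ is*
$$v_a^\dagger=\partial_cV_a^c+\overset{\rm e}{\Gamma}{}^d_{cd}V_a^c-\overset{\rm e}{\Gamma}{}^d_{ac}V_d^c-\langle A_{ab},\rho^b\rangle-\tfrac12\langle A^{bc},L_{abc}\rangle+\tfrac12\langle h,\rho_a\rangle .\tag{16}$$
*Up to errors $O(N^{-3})$,*
$$\mathrm E\hat\eta^a=\frac{v^{\dagger a}}{N^2},\qquad\mathrm E\hat\eta^a\hat\eta^b=\frac{g^{ab}}N+\frac{W^{ab}}{N^2},\qquad\mathrm E\hat\eta^a\hat\eta^b\hat\eta^c=\frac{T^{abc}}{N^2},$$
*and the fourth moments of $\hat\eta$ are those of the centred normal distribution with covariance $g^{ab}/N$.*

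**Proof.** Expand $\ell_a(\cdot;\omega)$ about $\hat\omega$ to obtain
$$\epsilon_a:=\hat\eta_a-X_a=-(P_N-P_{\hat\omega})\ell_a(\cdot;\omega)=\bar A_{ab}\delta^b-\tfrac12S_{abc}\delta^b\delta^c+\cdots,$$
where $S_{abc}=(P_N-P_{\hat\omega})\ell_{abc}(\cdot;\hat\omega)$. All coefficients in this expansion are null. By the definition of $L_{abc}$,
$$S_{abc}-\overset{\rm m}{\Gamma}{}^d_{bc}\bar A_{ad}=\bar L_{abc}+\overset{\rm e}{\Gamma}{}^d_{ab}\bar A_{cd}+\overset{\rm e}{\Gamma}{}^d_{ac}\bar A_{bd}.$$
By (5),
$$\beta(J^{cb}\bar A_{ab})=V_a^c,\qquad\beta(J^{bc}\bar L_{abc})=\langle A^{bc},L_{abc}\rangle-\langle h,\rho_a\rangle .$$
Apply (14) for each fixed $a$. Since $\mathrm EX_a=0$, it shows that $N^2\mathrm E\hat\eta_a$ equals the right-hand side of (16) up to $O(N^{-1})$. Now $\int\ell_a(y;\hat\omega)p^\dagger(y)\,\mathrm dy$ is the function $\omega\mapsto\mathrm E_\omega\hat\eta_a$ evaluated at $\hat\omega$. So (10) gives (16).

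By (15) and Lemma 2, a product of three or more factors from $X$ and $\epsilon$ that contains an $\epsilon$ has mean $O(N^{-3})$. Hence, to this accuracy, the third and fourth moments of $\hat\eta$ are those of the sample mean $X$. Finally, $\mathrm EX_aX_b=g_{ab}/N$, and (13) gives, up to $O(N^{-1})$,
$$N^2\mathrm E(X_a\epsilon_b)=\beta(J_{ac}\bar A_{bd}J^{cd})=-\tfrac12\langle h,A_{ab}\rangle,\qquad N^2\mathrm E(\epsilon_a\epsilon_b)=\langle A_{ac},A_b^c\rangle .\qquad\square$$

Let $D_a=\partial/\partial\eta^a$ and $\mathcal D=g^{ab}(\omega)D_aD_b$. Define
$$B=\int\Big\{\frac14W^{ab}D_aD_bh+\frac1{12}T^{abc}D_aD_bD_ch+\frac1{16}\mathcal D^2h-\frac1{16}\mathcal D(h^2)+\frac1{24}h^3\Big\}p(y;\omega)\,\mathrm dy,\tag{17}$$
where $h=h(y;\theta)$ and its derivatives are evaluated at $\theta=\omega$. This quantity depends only on the model.

**Theorem 7.** *Assume (A1) and (A2). For every regular ensemble $q$, uniformly for $\omega$ in compact subsets of $K^\circ$,*
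$$R(\hat p)-R(q)=\frac{\|h\|^2}{8N^2}+\frac{B+\Lambda^\dagger-\Lambda(q)-\operatorname{div}v(q)}{N^3}+O(N^{-4}).\tag{18}$$
*For the nonparametric bootstrap, the coefficient of $N^{-3}$ is $B+\Lambda^\dagger-\Lambda^*-\operatorname{div}(v^\dagger+w)$. For the parametric bootstrap it is $B-\operatorname{div}v^\dagger$.*

**Proof.** By Lemma 4 and (9), the left-hand side of (18) is
$$\frac{\mathrm Ef_1}N+\frac{\mathrm Ef_2-\frac12\mathrm Ef_1^2}{N^2}+\frac{\mathrm Ef_3-\mathrm Ef_1f_2+\frac13\mathrm Ef_1^3}{N^3}+O(N^{-4}).$$
In each expectation we integrate over $y$ first. The result is a smooth function of $\omega$ and of smooth statistics, so Lemma 1 applies. Up to $O(N^{-1})$, it gives $\mathrm Ef_3=0$, $\mathrm Ef_1f_2=\frac12\langle h,f_2^0\rangle$ and $\mathrm Ef_1^3=\frac18\mathrm E\hat h^3$. Thus the left-hand side of (18) equals $E_1+E_2+E_3+O(N^{-4})$, where
$$E_1=\frac{\mathrm E\hat h}{2N}-\frac{\mathrm E\hat h^2}{8N^2}+\frac{\mathrm E\hat h^3}{24N^3},\qquad E_2=\frac{\mathrm Ef_2}{N^2}-\frac{\langle h,f_2^0\rangle}{2N^3},\qquad E_3=\frac{\mathrm EG}N-\frac{\mathrm E\hat hG+\mathrm EG^2}{2N^2}.$$

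*The term $E_1$.* Put $\psi(\theta)=P_\omega h(\cdot;\theta)$. Under $P_\theta$, the function $h(\cdot;\theta)$ is orthogonal to the constants and the scores. Expanding $p(y;\omega)$ about $\theta$ therefore gives
$$\psi=\tfrac12\langle h,H_{ab}\rangle\eta^a\eta^b+O(|\eta|^3).$$
By Lemmas 1 and 6,
$$\mathrm E\hat h=\frac{\|h\|^2}{2N}+\frac1{N^2}\Big(\frac12W^{ab}D_aD_b+\frac16T^{abc}D_aD_bD_c+\frac18\mathcal D^2\Big)\psi+O(N^{-3}).$$
In the same way, $\mathrm E\hat h^2=\|h\|^2+P_\omega\mathcal D(h^2)/(2N)+O(N^{-2})$ and $\mathrm E\hat h^3=P_\omega h^3+O(N^{-1})$. Hence
$$E_1=\frac{\|h\|^2}{8N^2}+\frac B{N^3}+O(N^{-4}).$$

For the other two terms, let $f$ be $f_2$ or $G$. Since $\int f\hat p\,\mathrm dy=0$, expansion about $\hat\omega$ gives
$$\int f(y)p(y;\omega)\,\mathrm dy=-S_a\delta^a+\tfrac12S_{ab}\delta^a\delta^b+\cdots,\tag{19}$$
where
$$S_a=P_{\hat\omega}(f\hat\ell_a),\qquad S_{ab}-\overset{\rm m}{\Gamma}{}^c_{ab}S_c=P_{\hat\omega}(f\hat H_{ab}).$$

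*The term $E_2$.* For $f=f_2$, put $t_a=\langle\ell_a,f_2^0\rangle$. Then $S_a-t_a(\hat\omega)$ is null. By Lemma 2 and the bias and covariance given after (4),
$$N\,\mathrm Ef_2=-g^{ab}\big(\partial_bt_a-\overset{\rm m}{\Gamma}{}^c_{ab}t_c\big)+\tfrac12\langle h,f_2^0\rangle+O(N^{-1}).$$
Because $\partial_bg_{ac}=\overset{\rm m}{\Gamma}_{ab,c}+\overset{\rm e}{\Gamma}_{bc,a}$, the first term is $-\operatorname{div}t$. The second term cancels in $E_2$, and so
$$N^3E_2=-\operatorname{div}t+O(N^{-1}).$$

*The term $E_3$.* For $f=G$, every coefficient in (19) is null. Moreover, $S_a=\hat g_{ab}\tau^b$ and $P_{\hat\omega}(G\hat H_{ab})=\frac12\hat Q_{abcd}\sigma^{cd}$. Put $u^a=\beta(J^{ab}\hat g_{bc}\tau^c)$. Lemmas 2 and 5 give
$$N^2\,\mathrm EG=-\operatorname{div}u+\langle\rho_a,\dot\tau^a\rangle+\tfrac14Q_{abcd}\,\beta(J^{ab}\sigma^{cd})+O(N^{-1}).$$
By Lemma 2, integrating $y$ against $\hat p$ in place of $p(\cdot;\omega)$ changes $\mathrm E\hat hG$ and $\mathrm EG^2$ by $O(N^{-2})$. Hence, up to $O(N^{-1})$,
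$$N\,\mathrm E\hat hG=\tfrac12Q_{abcd}\,\beta(\hat g^{ab}\sigma^{cd}),\qquad N\,\mathrm EG^2=g_{ab}\langle\dot\tau^a,\dot\tau^b\rangle+\tfrac14Q_{abcd}\langle\dot\sigma^{ab},\dot\sigma^{cd}\rangle .$$
Since $\beta\{(J^{ab}-\hat g^{ab})\sigma^{cd}\}=\langle A^{ab},\dot\sigma^{cd}\rangle$, we obtain
$$\begin{aligned}N^3E_3&=-\operatorname{div}u+\langle\rho_a,\dot\tau^a\rangle-\tfrac12\langle\dot\tau_a,\dot\tau^a\rangle+\tfrac18Q_{abcd}\langle2A^{ab}-\dot\sigma^{ab},\dot\sigma^{cd}\rangle+O(N^{-1})\\&=-\operatorname{div}u+\Lambda^\dagger-\Lambda(q)+O(N^{-1}).\end{aligned}$$

By (10), $u+t=v(q)$, so adding the three terms proves (18). The last two assertions follow from Theorem 3. □

**Corollary 8.** *Under (A1) and (A2),*
$$R(p^*)-R(p^\dagger)=\frac\Delta{N^3}+O(N^{-4}),\qquad\Delta=\Lambda^*-\Lambda^\dagger+\operatorname{div}w .$$
*In a full exponential family,*
$$\Delta=\tfrac18Q_{abcd}Q^{abcd},$$
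*which is positive unless every $H_{ab}$ vanishes at $\omega$. In such a family we also have $R(p^{\rm B})-R(p^*)=O(N^{-4})$.*

**Proof.** The first assertion follows from Theorem 7. In a full exponential family, every derivative of $\ell$ is an affine function of the scores. Thus $A$, $L$ and $C$ vanish, and with them $\Lambda^\dagger$, $\zeta$ and $w$.

Outside a negligible event, the expectation parameter of a resampled MLE is the resampled average of the sufficient statistic. Under all three schemes, the conditional mean of that average is the observed average. The integral in (10) is therefore $O_L(N^{-n})$ for every $n$, and all three drifts vanish. □

A change of drift trades risk between parameter values, just as a bias adjustment does for an estimator. We therefore look for the best ensemble with a given drift. By (18), it is enough to make the defect zero.

Let $\xi_1,\dots,\xi_m$ be the columns of $J^{-1/2}$. For a smooth vector field $u$ on $K^\circ$, put
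$$\theta_j^\pm=\hat\omega\pm\sqrt{\frac mN}\,\xi_j+\frac kN+\frac{u(\hat\omega)}{N^2},\qquad k^a=J^{ab}\big(\tfrac12J^{cd}\bar\ell_{bcd}+\overset{\rm e}{\Gamma}{}^c_{bc}\big),$$
$$q_u(y)=\frac1{2m}\sum_{j=1}^m\{p(y;\theta_j^+)+p(y;\theta_j^-)\}.$$
On the negligible event that one of the points is undefined or lies outside $K$, set $q_u=\hat p$.

The symmetric points are those of the unscented transform (Julier and Uhlmann 2004), and the use of observed information follows Efron and Hinkley (1978). When the maximum likelihood prior of Hartigan (1998) exists, $\hat\omega+k/N$ is the Laplace approximation to its posterior mean. The construction does not require that prior to exist.

**Theorem 9.** *Assume (A1) and (A2). Let $q$ be a regular ensemble, and put $u=v(q)-v(q_0)$. Then $q_u$ is regular, has the same drift as $q$, and satisfies*
$$R(q)-R(q_u)=\frac{\Lambda(q)}{N^3}+O(N^{-4}).$$
*No regular ensemble with this drift has smaller risk than $q_u$ at order $N^{-3}$. For $q=p^*$ and $q=p^{\rm B}$, the improvement has coefficient*
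$$\Lambda^*\ge\frac{\|h\|^4}{8m^2}.$$

**Proof.** Odd powers of $N^{-1/2}$ cancel between $\theta_j^+$ and $\theta_j^-$, so properties 1 and 2 hold. We have $s^{ab}=J^{ab}$, and (7) gives $\tau^a=\frac12J^{ab}J^{cd}\bar L_{bcd}$. Hence $\sigma$ and $\tau$ are null, with $\dot\sigma=A$ and $\dot\tau=\rho$. Thus $q_u$ is regular and $\Lambda(q_u)=0$.

The field $u$ does not enter $f_1$, and it enters $f_2$ only through the term $u^a(\hat\omega)\hat\ell_a$. So $v(q_u)=v(q_0)+u=v(q)$. The statements about risk now follow from Theorem 7 and $\Lambda\ge0$. Finally, in orthonormal coordinates the Cauchy–Schwarz inequality gives
$$\|h\|^4=\Big(\sum_{a,c}Q_{aacc}\Big)^2\le m^2Q_{abcd}Q^{abcd}.\qquad\square$$

In practice an ensemble is replaced by $q^{(T)}=T^{-1}\sum_{i=1}^Tp(\cdot;\theta_i)$, where the $\theta_i$ are independent draws from $\mu$. Lemma 4 also gives the cost of this step.

**Proposition 10.** *Assume (A1) and (A2). For a regular ensemble $q$, uniformly in $T\ge1$,*
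$$R(q^{(T)})-R(q)=\frac m{2NT}+O\Big(\frac1{N^2T}+\frac1{N^4}\Big).$$

**Proof.** By Jensen's inequality, the empirical measure of the $\theta_i$ has property 1 uniformly in $T$. Write (8) as $r=\int\varrho(\theta)\,\mathrm d\mu$, where $\varrho$ is the Taylor polynomial. The corresponding function for $q^{(T)}$ is $r+z$, where $z=T^{-1}\sum_i\{\varrho(\theta_i)-r\}$ has mean zero given $(x^N,y)$.

We have $r=O_L(N^{-1})$, and $m_\alpha=O_L(N^{-2})$ for all $|\alpha|\ge3$. Hence
$$\int\varrho^2\mathrm d\mu=N^{-1}s^{ab}\hat\ell_a\hat\ell_b+O_L(N^{-2}),$$
while $\int\varrho^3\mathrm d\mu$ and $\int\varrho^4\mathrm d\mu$ are $O_L(N^{-2})$. It follows that $\mathrm Ez^2=m/(NT)+O(N^{-2}T^{-1})$, and that $\mathrm Erz^2$, $\mathrm Ez^3$ and $\mathrm Ez^4$ are $O(N^{-2}T^{-1})$. Apply Lemma 4 to both mixtures and subtract. □

Consequently, if $h\ne0$, bagging with $T$ resamples beats the estimative distribution for large $N$ when $\liminf T/N>4m/\|h\|^2$. It is worse than the estimative distribution when $\limsup T/N<4m/\|h\|^2$.

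## 5. Examples

In each example the derivatives of $\ell$ are polynomials in $x$, and (A1) and (A2) hold on every compact convex subset of the parameter space. The first three models are those simulated by Fushiki *et al.* (2005). We write $\mathrm{He}_j$ for the $j$th Hermite polynomial of the standardized observation, so that $\|\mathrm{He}_j\|^2=j!$.

**Example 1** *Normal distribution* $N(\mu,\sigma^2)$. In the orthonormal basis of scores $\mathrm{He}_1$, $\mathrm{He}_2/\sqrt2$,
$$H_{11}=0,\qquad H_{12}=\mathrm{He}_3/\sqrt2,\qquad H_{22}=\mathrm{He}_4/2 .$$
Hence $Q_{abcd}Q^{abcd}=4\cdot3^2+6^2=72$, and
$$R(p^*)-R(p^\dagger)=\frac9{N^3}+O(N^{-4}).$$

**Example 2** *Normal distribution* $N(\omega,\omega^2)$, $\omega>0$. Use the coordinate $\log\omega$, and put $n=\mathrm{He}_2-2\mathrm{He}_1$. The score is $\mathrm{He}_1+\mathrm{He}_2$, with $g_{11}=3$ and $\overset{\rm m}{\Gamma}{}^1_{11}=-\overset{\rm e}{\Gamma}{}^1_{11}=7/3$. Further,
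$$A_{11}=\tfrac13n,\quad H_{11}=\mathrm{He}_4+2\mathrm{He}_3+\tfrac23n,\quad L_{111}=-\tfrac29n,\quad C_{111}=\tfrac13(\mathrm{He}_4-\mathrm{He}_3)+\tfrac49n .$$
These give $\Lambda^*=2949/729$, $\Lambda^\dagger=39/729$, $w^1=-10/243$ and $\operatorname{div}w=70/729$. Therefore
$$R(p^*)-R(p^\dagger)=\frac{2980}{729N^3}+O(N^{-4}).$$

**Example 3** *Poisson distribution* $\mathrm{Po}(\lambda)$. Here $\eta=\theta-\lambda$ and $h(y;\theta)=y(y-1)/\theta-2y+\theta$. Under $P_\lambda$, this function has mean $(\theta-\lambda)^2/\theta$ and variance $2\lambda^2/\theta^2+4\lambda(\lambda/\theta-1)^2$. At $\theta=\lambda$ its third moment is $8+4/\lambda$. Thus $\|h\|^2=2$, $\Delta=1/2$ and $B=5/(12\lambda)-1/6$. With $T$ nonparametric resamples, the improvement on the estimative distribution is
$$\frac1{4N^2}+\Big(\frac5{12\lambda}-\frac23\Big)\frac1{N^3}-\frac1{2NT}+O\Big(\frac1{N^2T}+\frac1{N^4}\Big).$$

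**Example 4** *A normal helix.* Let $x$ have the distribution $N_3(c(\omega),I_3)$, where $c$ is a helix parametrized by arc length, with curvature $\gamma>0$ and torsion $\nu\ne0$. Let $z_1,z_2,z_3$ be the coordinates of $x-c(\omega)$ in the Frenet frame. The first three derivatives of $\ell$ are
$$z_1,\qquad-1+\gamma z_2,\qquad-\gamma^2z_1+\gamma\nu z_3 .$$
So $g_{11}=1$, both connections vanish, and
$$A_{11}=\gamma z_2,\qquad H_{11}=z_1^2-1+\gamma z_2,\qquad L_{111}=\gamma\nu z_3,\qquad C_{111}=\gamma z_1z_2 .$$
Every inner product in (12) is zero, so $w=0$. The defects are
$$\Lambda^*=\frac{(2+\gamma^2)^2}8+\frac{\gamma^2}2,\qquad\Lambda^\dagger=\frac{\gamma^2(2+\gamma^2)+\gamma^2\nu^2}8 .$$
Hence
$$R(p^*)-R(p^\dagger)=\frac{4+6\gamma^2-\gamma^2\nu^2}{8N^3}+O(N^{-4}).$$
For $c(\omega)=(\frac3{25}\cos5\omega,\frac3{25}\sin5\omega,\frac45\omega)$ we have $\gamma=3$, $\nu=4$ and $\Delta=-43/4$. Thus, although the model is correct, the nonparametric bootstrap is strictly better than the parametric bootstrap for all large $N$, uniformly on compact subsets of $K^\circ$.

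## 6. Discussion

The bootstrap predictive distributions first differ in risk at order $N^{-3}$, and the defect (11) shows why. An efficient ensemble must adjust its spread to the observed information ($\dot\sigma=A$) and its centre to the observed asymmetry of the likelihood ($\dot\tau=\rho$). The parametric bootstrap depends on the data only through $\hat\omega$ and makes neither adjustment. The nonparametric bootstrap makes both, but adds the noise terms $H$ and $\zeta$. In a full exponential family there is nothing to adjust to, so only the noise remains. On a helix with large torsion the adjustment is worth more than the noise costs. The $2m$-point mixture of Theorem 9 makes both adjustments without the noise, and it needs only one maximization of the likelihood.

These results are asymptotic, for a correctly specified model of fixed dimension, and they are not uniform up to the boundary of $K$. The optimality in Theorem 9 holds among regular ensembles with a given drift. In the $m$-dimensional normal location model, the $N^{-2}$ coefficient is $m/4$ while $\Delta=m(m+1)/4$. This suggests that the benefit of bagging disappears when $m$ is comparable with $N$. Proving that would require remainder bounds uniform in the dimension, which we have not obtained.
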